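# The Price of Unknown Threats in Cost-Aware Defense of Traffic Routing Is Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest-queue routing can be subverted by an attacker, and securing it is expensive. Existing algorithms for the resulting zero-sum Markov game must know or observe its payoff, which contains the attacker's private cost. In this paper, the defender sees only the queues and its own actions. It does not know which attacks exist, what they cost, or how well its partial defenses work. We construct one learning defense that nearly attains the equilibrium value for every such threat and against every attack strategy. If full protection costs $V$ per unit time, the long-run gap is $O(\log V)$ for games with a bounded number of actions. The constant depends on the load but not on the number of servers. For arbitrary action sets, the gap remains polylogarithmic in $V$. The learning time is polynomial in the number of servers. The algorithm learns the inverse of the marginal value function from a convex loss in which the threat does not appear. We also prove that no defense can improve on $\log V$ in general, and that stationary rules based on the longest and shortest queues lose order $\sqrt V$.

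## I. Introduction

Transportation, manufacturing and data networks balance their load by sending each job to a short queue. An attacker who tampers with these decisions can overload a server, and the operator must weigh the resulting congestion against the cost of protection. Xie, Wang and Jin [2] modeled this conflict as a zero-sum Markov game. Zhan and Jin [1] asked for a defense that is cost-aware and adapts to an unknown threat. They proposed minimax least-square policy iteration (LSPI) with quadratic features, and later an approximate minimax-Q algorithm [3]. Two difficulties remain: (i) the distance from the learned policy to the true equilibrium depends on a projection error that is left unbounded, and (ii) the algorithms learn from a payoff that includes the attacker's expenditure, which an operator cannot measure.

In this paper, we resolve both difficulties for the long-run average game with unlimited buffers. The attacker's action set, costs and success probabilities are all unknown, and its actions are hidden. We compare the defender with one who knows all of this and plays an exact equilibrium.

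Learning in Markov games with hidden opponent actions was studied by Tian et al. [4], and Liu et al. [5] recently obtained square-root regret. These algorithms observe the payoff, and their bounds grow with the number of states. With a hidden cost, the value of the game cannot even be identified from data. Drift-plus-penalty control [6] and its adversarial bandit versions [7] need little model information, but they use a fixed quadratic Lyapunov function. The standard tradeoff of that method, cost error $\delta$ against backlog $1/\delta$, amounts to a gap of order $\sqrt V$ in our units. Better tradeoffs are known without an adversary [8]–[10], and they depend on the curvature of the model. Here that curvature is set by the hidden costs.

Our approach rests on the *price* of misrouting, that is, the congestion cost of one more misrouted job. The threat enters the Bellman equation only through a function of this price. If two candidate value functions are compared at equal prices, rather than at equal states, that function cancels. We therefore learn the queue length as a function of the price.

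Several ingredients come from earlier work. Local bandit learners under a value estimate appear in [4], [5], and geometrically growing prices in [8]. Convexity of an elliptic equation in dual variables underlies [11]. Convexity is also the classical condition for meeting many linear objectives at once against an adversary [12], [13], and our logarithmic lower bound exploits its failure. Diagonal traces, which arise in Lemma 4, have been studied for separately convex functions [14].

Our main contributions are:

1. A defense that uses no information about the attacker, with a finite-time guarantee relative to the exact game value and no unquantified approximation error (Theorem 1).
2. A matching logarithmic lower bound for all defenses (Theorem 2(a)).
3. A square-root lower bound for a class of stationary rules that includes the symmetric quadratic-feature policies of [1] (Theorem 2(b)).

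Section II sets up the game and the approximation. Section III presents the algorithm and proves its guarantee. Section IV proves the lower bounds, and Section V concludes. Throughout, $C$ denotes an absolute constant that may change from line to line.

## II. Model Formulation

### A. System and player models

There are $m\ge2$ exponential servers of rate 1 with unlimited buffers. Jobs arrive at rate $\lambda=\rho m$, where $0<\rho<1$. Put $\epsilon=1-\rho$ and $\Lambda=\lambda+m$. We use the uniformized chain $x_t\in\mathbb Z_{\ge0}^m$, started at $x_0=0$.

At step $t$, the attacker chooses an action $a_t\in A$ and a target server. Simultaneously, the defender chooses $b_t\in B$. With probability $\lambda/\Lambda$ a job arrives. It joins the target with probability $q(a_t,b_t)$, and a shortest queue otherwise. With probability $1/\Lambda$ for each $i$, server $i$ completes a job if it has one. The defender pays the attacker
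$$r_t=\|x_t\|_1-c_a(a_t)+c_b(b_t).$$

The set $B$ is finite, and $0\le c_b\le V$ with $V>0$. It contains a free action and a known *full protection* action $\bar b$ of cost $V$.

**Definition 1.** A *threat* is a triple $\tau=(A,c_a,q)$, where $A$ is finite, $\min_a c_a(a)=0$, and $q:A\times B\to[0,1]$ satisfies $q(\cdot,\bar b)=0$.

We call the defender *on/off* if $|B|=2$. The players of [1]–[3] correspond to $A=B=\{0,1\}$ and $q=a(1-b)$.

### B. Markov security game

For history-dependent strategies $\alpha$ of the attacker and $\beta$ of the defender, let
$$J_\tau(\alpha,\beta)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}r_t,\qquad v_\tau=\sup_\alpha\inf_\beta J_\tau(\alpha,\beta).$$
In the definition of $v_\tau$, both players know $\tau$ and see the whole past. Thus $v_\tau$ is the payoff of any equilibrium of the informed game. We will not need an equilibrium to exist.

**Definition 2.** The *gap* of a defense $\beta$ on a threat $\tau$ is $\sup_\alpha J_\tau(\alpha,\beta)-v_\tau$.

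For a price $p\ge0$, the value of the stage game is
$$G(p)=\operatorname{val}_{a,b}\big[c_b(b)-c_a(a)+\lambda q(a,b)\,p\big].$$
The function $G$ is nondecreasing and $\lambda$-Lipschitz, with $G(0)=0$ and $G\le V$. It is unknown to the defender.

### C. Function approximation

Set
$$K=\lceil16/\epsilon\rceil,\quad \eta=1/K,\quad P=K(K+\lceil V\rceil),\quad \mathcal P=\{0,K,2K,\dots,P\}.$$
Let $\mathcal W$ be the set of nondecreasing functions $w:\mathcal P\to[0,P]$. The weight $w(p)$ represents the queue length at which the price reaches $p$. Define the loss
$$\ell(w,p)=w(p)+\max_{s\in\mathcal P,\ s\le p}(p-s)\big(2-w(p)+w(s)\big).\tag{1}$$
It is nonnegative and convex in $w$, with subgradients of norm at most $2P$. If $w$ has slope $1/\delta$, the maximum is about $\delta$. So the loss measures the queue length plus the spacing between consecutive prices.

To invert $w$, first define fixed *anchors* by $s_1=K^2$ and $s_{j+1}=s_j+K\lfloor s_j/K^2\rfloor$. Put $\pi_0=0$. Let $\pi_1<\pi_2<\cdots$ list the multiples $p\ge K^2$ of $K$ that satisfy at least one of the following:

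- $p$ is an anchor;
- $p\ge P$;
- $p<P$ and $\lfloor w(p+K)\rfloor>\lfloor w(p)\rfloor$.

We call $\pi_n$ the price of a queue holding $n$ jobs.

## III. Policy Iteration

The algorithm keeps the two alternating steps of LSPI. A gradient step on (1), followed by an isotonic least-square projection, replaces policy evaluation. Bandit learners replace the minimax linear program.

**Algorithm 1.** Start with $w=0$ and one copy of Exp3 on $B$ for each $p\in\mathcal P$. Episode $k=1,2,\dots$ lasts $\lceil\sqrt k\rceil$ steps.

1. At the start of the episode, compute the prices $\pi$ from $w$.
2. At step $t$, let $n$ and $y$ be the longest and shortest queue lengths. Put $\bar p_t=\pi_n$ and $p_t=\pi_n-\pi_y$.
3. If $\bar p_t>P$, play $\bar b$.
4. Otherwise $t$ is a *learning step*. Draw $b_t$ from copy $p_t$, and return to that copy the loss
$$c_b(b_t)+\Lambda p_t\,\mathbb I\{\text{a job joins a queue that is not shortest}\}.$$
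5. At the end of the episode, let $\nabla_k$ be a subgradient at $w$ of the sum of $\ell(\cdot,\bar p_t)$ over its learning steps. Replace $w$ by the Euclidean projection of $w-\nabla_k/k$ onto $\mathcal W$.

The algorithm uses only $m$, $\lambda$, the defender's own costs, and the observed queues.

**Theorem 1.** *For every threat $\tau$, every attack strategy and every $T\ge1$, Algorithm 1 satisfies*
$$\frac1T\,\mathbb E\sum_{t<T}r_t\ \le\ v_\tau+\Gamma+\frac{Cm^2|B|P^3}{T^{1/3}},$$
*where $\Gamma$ obeys the following bounds.*

*(i) For an on/off defender and any $A$,*
$$\Gamma\le C\big(\epsilon^{-3}+\epsilon^{-1}\ln(2+V)\big).$$

*(ii) For any $A$ and $B$, the same bound holds with $C$ replaced by a constant depending only on $|A|$ and $|B|$.*

*(iii) Uniformly over all $A$ and $B$,*
$$\Gamma\le C\epsilon^{-3}(1+\lambda)\ln^3(2+\lambda+V).$$

*Moreover, $\mathbb E\|x_t\|_1\le2mP$ for all $t$.*

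The last term in the bound is the learning error. It vanishes at a rate independent of the threat, so $\Gamma$ bounds the gap. In (i) and (ii), $\Gamma$ depends neither on $m$ nor on the attacker's costs.

The proof occupies the rest of this section.

### A. Decomposition

We bound the value from below and the algorithm's cost from above by expressions of the same form.

**Lemma 1.** *There exist $g\in[0,V]$ and numbers $d_0=0$, $d_{n+1}\ge d_n+1$, such that*
$$n+G(d_{n+1})-d_n=g\qquad(n\ge0).\tag{2}$$
*Some attack strategy that always targets a longest queue earns at least $\lambda+g-2$ against every defense. Hence $v_\tau\ge\lambda+g-2$.*

*Proof.* Extend $G$ by zero to negative prices. Given $k\ge1$ and $g\in[0,V]$, set $d_k=k-g+V$ and solve (2) backward. Induction gives $d_{n+1}-d_n\ge1$. The resulting $d_0$ is continuous in $g$, nonnegative at $g=0$, and nonpositive at $g=V$. Choose $g$ so that $d_0=0$. Since $0\le d_n\le n+V$, a diagonal subsequence as $k\to\infty$ solves (2) for all $n$.

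As $G$ is bounded, there is $k\ge1$ with $G(d_{k+1})\le G(d_k)+1$. Put $\tilde d_n=d_{\min(n,k)}$. Then $n+G(\tilde d_{n+1})-\tilde d_n\ge g-1$ for all $n$.

When the longest queue has length $n$, let the attacker target it and play optimally in the stage game at price $\tilde d_{n+1}$. Put $f(x)=\|x\|_1+\sum_{i\le n}\tilde d_i$. Each successful attack raises $n$, and $n$ falls at rate at most 1. With $N$ busy servers we have $\|x\|_1-N\ge n-1$. Therefore, conditionally on the past,
$$\mathbb E\big[r_t+\Lambda(f(x_{t+1})-f(x_t))\big]\ge\|x_t\|_1+\lambda-N+G(\tilde d_{n+1})-\tilde d_n\ge\lambda+g-2 .$$
If the average payoff is finite, then $\sum_{t<T}\mathbb E\|x_t\|_1=O(T)$. Since $\|x_t\|_1$ moves by at most 1 per step, $\mathbb E\|x_T\|_1^2=O(T)$. Thus $\mathbb Ef(x_T)=o(T)$, and summing over $t$ proves the claim. ∎

For a price sequence $\pi$, write $\varphi(0)=0$ and $\varphi(n)=n-1-\pi_{n-1}$ for $n\ge1$. Let $\mathcal L$ be the generator of the system without attacks, and let $N(x)$ be the number of busy servers.

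**Lemma 2.** *Suppose that $\pi_0=0$, that $\pi_k-k$ is nondecreasing, and that $0<\psi\le\pi_1-1$. Define*
$$h(x)=\|x\|_1+\sum_{i=1}^m\sum_{k<x_i}\pi_k+\psi\sum_{j=1}^{N(x)}\rho^{m-j}.$$
*Put $\sigma_0=0$, $\sigma_1=\psi$, and $\sigma_k=-\varphi(k)$ for $k\ge2$. If the longest and shortest queues of $x$ have lengths $n$ and $y$, then*
$$\|x\|_1+\mathcal Lh(x)\le\lambda+\varphi(n)+\lambda\pi_y-(m-1)\sigma_y+\psi/\epsilon .\tag{3}$$
*Diverting a job from a shortest queue to another queue adds at most $\pi_n-\pi_y$ to $h$.*

*Proof.* With $N=N(x)$, the left side of (3) equals
$$\lambda+\sum_i\varphi(x_i)+\lambda\pi_y+\psi\rho^{m-N}\big(m\,\mathbb I\{y=0\}-\#\{i:x_i=1\}\big).$$
Set aside one longest queue, which contributes at most $\varphi(n)$. Every other busy server contributes at most $-\psi\rho^{m-N}$, because $\varphi(k)\le-\psi$ for $k\ge2$.

If $y=0$, the terms other than $\lambda+\varphi(n)$ total at most $\psi\rho^{m-N}(m-N+1)\le\psi/\epsilon$. If $y\ge1$, then $N=m$, and each of the other $m-1$ servers contributes at most $-\sigma_y$.

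The last claim holds because $\pi$ is increasing and a diverted job cannot make more servers busy than a correctly routed one. ∎

**Lemma 3.** *For every $w\in\mathcal W$, the prices of Section II-C satisfy*
$$-\varphi(n)\ge(1-\epsilon/2)\pi_n\qquad\text{if }n\ge2,\tag{4}$$
$$\varphi(n)+\pi_n\le\ell(w,\pi_n)+K^2+4K\ln P\qquad\text{if }\pi_n\le P.\tag{5}$$

*Proof.* The ratio of consecutive anchors lies in $[1+\eta/2,\,1+\eta]$. For $n\ge2$ we thus have $\pi_n\le(1+\eta)\pi_{n-1}$. Also $n-1\le\eta\pi_{n-1}$. These two inequalities give (4).

Inequality (5) is clear for $n\le1$, since $\pi_1=K^2$. Let $n\ge2$. At most $1+4K\ln P$ anchors lie below $P$. Every other positive price below $\pi_n$ marks an increase of $\lfloor w\rfloor$. Hence $n-1\le w(\pi_n)+1+4K\ln P$.

Moreover, $\lfloor w\rfloor$ is constant on $[\pi_{n-1}+K,\pi_n]$. Taking $s=\pi_{n-1}+K$ in (1) gives $\ell(w,\pi_n)\ge w(\pi_n)+\pi_n-\pi_{n-1}-K$. This proves (5). ∎

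For these prices we take $\psi=K^2-1$. Then $\sigma_y\ge\rho\pi_y$ for all $y$, by (4) when $y\ge2$ and directly otherwise. So (3) yields
$$\|x\|_1+\mathcal Lh(x)\le\lambda+\varphi(n)+\rho\pi_y+K^3.\tag{6}$$

Equation (2) can be written as
$$[n+d_{n+1}-d_n]+[G(d_{n+1})-d_{n+1}]=g.$$
By (5), the loss controls the algorithm's version of the first bracket. We therefore seek a weight vector $w^*$ for which $\ell(w^*,p)+G(p)-p$ is never much larger than $g$.

### B. Regularity of the stage game

The error in this approximation depends on how often $G$ bends.

**Lemma 4.** *There is a continuous piecewise-linear $\hat G$ on $[0,P]$ with $|\hat G-G|\le1$ and the following property. Let $\Omega$ be the total variation of $\hat G'$ after clipping to $[1-\eta,1+\eta]$. In the three cases of Theorem 1 one can arrange, respectively,*
$$\Omega\le8\eta,\qquad\Omega\le C_{|A|,|B|}\,\eta,\qquad\Omega\le C\lambda\ln^2\big((1+\lambda)P\big).$$

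*Proof.* Linear interpolation on cells of length at most $1/(1+\lambda)$ has error at most 1. Suppose $[0,P]$ splits into $\kappa$ intervals on each of which $G$ is convex or concave. Including their endpoints among the nodes gives $\Omega\le4\kappa\eta$.

*(i)* Let $c(r)$ be the least cost of a mixed attack whose success rate against the free action is at least $r$. This function is convex and nondecreasing on an interval $[0,\bar r]$, and
$$G(p)=\max_{0\le r\le\min(\bar r,V/p)}\,[pr-c(r)].$$
The smallest maximizer $r(p)$ of $pr-c(r)$ on $[0,\bar r]$ is nondecreasing in $p$. While $p\,r(p)\le V$, the function $G$ equals the unconstrained maximum, which is convex. Afterward $G(p)=V-c(V/p)$, which is concave. So $\kappa\le2$.

*(ii)* By the Shapley–Snow theorem [15], the value of a matrix game equals $\det M/(\mathbf 1^\top\operatorname{adj}(M)\mathbf 1)$ for some square submatrix $M$ with nonzero denominator. Thus $G$ is a continuous selection from at most $2^{|A|+|B|}$ rational functions of degree at most $|B|$. The number of crossings, poles and inflections of the distinct functions is bounded in terms of $|A|$ and $|B|$. So is $\kappa$.

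*(iii)* On a block $[2^{l-1},2^l]$, write $p=2^l/t$ with $t\in[1,2]$. Then $G(p)=pF(t,t)$, where
$$F(s,t)=\operatorname{val}_{a,b}\big[2^{-l}s\,c_b(b)-2^{-l}t\,c_a(a)+\lambda q(a,b)\big].$$
The min-max formula shows that $F$ is concave in $s$, and the max-min formula shows that it is convex in $t$. Both players have free actions, so $0\le F\le\lambda$ on $[0,\infty)^2$. Hence $F$ is $2\lambda$-Lipschitz in each variable on $[1/2,\infty)^2$.

For a dyadic mesh $\delta\le1/2$, put $F_{ij}=F(i\delta,j\delta)$ and
$$D^-_{ij}=2F_{ij}-F_{i+1,j}-F_{i-1,j}\ge0,\qquad D^+_{ij}=F_{i,j+1}+F_{i,j-1}-2F_{ij}\ge0 .$$
Their sum is $(F_{i,j+1}-F_{i+1,j})-(F_{i-1,j}-F_{i,j-1})$, which telescopes along each line $j-i=\text{const}$. On any such line in $[1,2]^2$,
$$\sum\big(D^-_{ij}+D^+_{ij}\big)\le8\lambda\delta .\tag{7}$$

The mixed differences $M_{ij}=F_{i+1,j+1}-F_{i+1,j}-F_{i,j+1}+F_{ij}$ satisfy
$$M_{ij}-M_{i-1,j}=D^-_{ij}-D^-_{i,j+1},\qquad M_{ij}-M_{i,j-1}=D^+_{i+1,j}-D^+_{ij}.$$
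The mixed difference of a square of side $2\delta$ is the sum of those of its four subsquares. Each of the four thus equals a quarter of the total, up to a bounded number of nearby terms $D^\pm$. For a square on the diagonal, exactly two subsquares lie on the diagonal.

Let $\mathcal M(\delta)=\sum|M_{ii}|$, summed over the diagonal squares of $[1,2]^2$. Applying (7) to the three lines $|j-i|\le1$ gives
$$\mathcal M(\delta)\le\tfrac12\mathcal M(2\delta)+C\lambda\delta .$$
Since $\mathcal M(1)\le2\lambda$, we get $\mathcal M(\delta)\le C\lambda\delta\ln(1/\delta)$. Finally,
$$F_{i+1,i+1}-2F_{ii}+F_{i-1,i-1}=M_{ii}+M_{i-1,i-1}-D^-_{ii}+D^+_{ii}.$$
So the slope of the linear interpolant $\phi$ of $F(t,t)$ has variation at most $C\lambda\ln(1/\delta)$.

The function $p\,\phi(2^l/p)$ is a linear interpolant of $G$, and its slope jumps are at most twice those of $\phi$. Take the largest dyadic $\delta\le1/(2(1+\lambda)P)$. Cover $[1/(1+\lambda),P]$ by $O(\ln((1+\lambda)P))$ blocks, and use one cell for the rest of $[0,P]$. Each junction adds at most $\lambda$ to the variation. ∎

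### C. Approximation error

The next lemma takes the place of the projection error in [1].

**Lemma 5.** *There is $w^*\in\mathcal W$ such that, for all $p\le\bar p$ in $\mathcal P$,*
$$\ell(w^*,\bar p)+G(p)-p\ \le\ g+\eta(\bar p-p)+e_a,\qquad e_a=C(K+K^2\Omega)\ln P .$$

*Proof. Step 1: a slowly varying spacing.* Put $f(p)=g+p-\hat G(p)+3K+1$ on $[0,P]$. Let $\xi_0=0$, and let $\xi_{k+1}$ be the first $d_n\ge\xi_k+3K$. Any $p\in[\xi_k,\xi_{k+1}]$ lies in some $[d_n,d_{n+1}]$ with $n\ge k$ and $d_n<\xi_k+3K$. By (2) and the monotonicity of $G$,
$$f(p)\ge k+p-\xi_k\qquad\text{on }[\xi_k,\xi_{k+1}]\cap[0,P].\tag{8}$$

Let $Z$ interpolate the values $Z(\xi_k)=k$ linearly. Then $0<Z'\le\eta/3$ and $Z\le f$. Define
$$L(p)=\min_{s\in[0,P]}\big[f(s)+\eta|p-s|\big],\qquad u=L-Z+C_0K,$$
where the absolute constant $C_0\ge1$ is chosen in Step 4. Since $L$ is the largest $\eta$-Lipschitz minorant of $f$, we have $L\ge Z$. Hence $C_0K\le u\le(C_0+3)P$ and $|u'|\le2\eta$.

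On a maximal interval where $L<f$, the function $L$ first rises with slope $\eta$ and then falls with slope $-\eta$. Either part may be absent. A rising part forces $f'>\eta$ just after the left endpoint, and a falling part forces $f'<-\eta$ just before the right endpoint. So the slopes of $L$ form a subsequence of the slopes of $f$ clipped to $[-\eta,\eta]$. Therefore $L'$ has total variation at most $\Omega$.

*Step 2: a local expansion.* Define a function and a measure by
$$\Theta(p)=\int_0^p\frac{1-u'/2}{u}\,dt,\qquad \omega=|dL'|+\frac{u'^2+Z'}{u}\,dt .$$
Fix $s<p$. Put $U=u(p)$, $\theta=(p-s)/U$, and $\chi(t)=1-u(t)/U$. If $\theta\le4$, then $|\chi|\le8\eta\le1/2$ on $[s,p]$. We claim that in this case
$$\Big|\Theta(p)-\Theta(s)-\theta-\frac{\theta-1}{2}\chi(s)\Big|+\chi(s)^2\le C_1\,\omega((s,p)),\tag{9}$$
where $C_1$ is absolute and independent of $C_0$.

Write $\omega_0=\omega((s,p))$. The Cauchy–Schwarz inequality gives $\chi^2\le C\omega_0$ on $[s,p]$. On that interval, $u$ differs from its chord by at most
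$$(p-s)\,|dL'|((s,p))+Z(p)-Z(s)\le CU\omega_0 .$$
Since $\chi(p)=0$, it follows that
$$\int_s^p\frac{dt}{u}=\frac1U\int_s^p\big(1+\chi+O(\chi^2)\big)\,dt=\theta+\frac{\theta\chi(s)}2+O(\omega_0).$$
Also $\int_s^pu'/u=-\ln(1-\chi(s))=\chi(s)+O(\omega_0)$. This proves (9).

*Step 3: the weights.* Let $X(p)=\Theta(p)+C_1\omega((0,p))$, which is nonnegative and nondecreasing. For $\theta\le4$, (9) gives
$$X(p)-X(s)\ge\theta+\frac{\theta-1}2\chi(s)+\chi(s)^2\ge\theta-\frac{(\theta-1)^2}{16}\ge2-\frac1\theta .$$
For $\theta>4$, monotonicity and the middle bound at $\theta=4$ give $X(p)-X(s)\ge2$. In both cases $(p-s)(2-X(p)+X(s))\le u(p)$. Thus
$$\ell(X,p)\le X(p)+u(p)=X(p)-Z(p)+L(p)+C_0K.\tag{10}$$

*Step 4: bounding $X-Z$.* Fix $p$. The points $\xi_k$ cut $[0,p]$ into at most $Z(p)+1$ cells. In cell $k$, let $\zeta_k$ be the last point where $L=f$, or let $\zeta_k=\xi_k$ if there is none. Put
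$$\mathcal E=\bigcup_k[\xi_k,\zeta_k],\qquad S=\int_{\mathcal E}\frac{Z'}u,\qquad I=\int_0^p\frac{u'^2}u .$$

Suppose $\zeta_k>\xi_k$. By (8), $u(\zeta_k)\ge\zeta_k-\xi_k+C_0K-1$. So (9) applies to $[\xi_k,\zeta_k]$, with $1-\theta\ge(C_0K-1)/u(\zeta_k)$. Also $\int_{\xi_k}^{\zeta_k}Z'/u\le2/u(\zeta_k)$. Using $|\chi|\le1/2$, we obtain
$$\Theta(\zeta_k)-\Theta(\xi_k)\le1-\frac{C_0K-1}4\int_{\xi_k}^{\zeta_k}\frac{Z'}u+C_1\omega((\xi_k,\zeta_k)).$$

Outside $\mathcal E$ we have $|L'|=\eta$ almost everywhere, so $|u'|\ge2\eta/3\ge2Z'$. There, $\Theta'+Z'/u\le2/u\le5K^2u'^2/u$. Summing over the cells gives
$$X(p)\le Z(p)+1-\frac{C_0K-1}4S+C(\Omega+S+K^2I),\tag{11}$$
with $C$ independent of $C_0$.

To bound $I$, write
$$I=\int_0^pL'(\ln u)'-\int_0^p\frac{Z'u'}u .$$
Integration by parts bounds the first integral by $(2\eta+\Omega)\max\ln u$. For the second, $|Z'u'|\le u'^2/2$ outside $\mathcal E$, and $|Z'u'|\le u'^2/2+\eta Z'/6$ on $\mathcal E$. Hence
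$$I\le2(2\eta+\Omega)\max\ln u+\eta S/3 .$$
For a large enough absolute $C_0$, the total coefficient of $S$ in (11) is negative. Therefore $X\le Z+e$, where $e=C(K+K^2\Omega)\ln P$.

If $e\le P/2$, the restriction $w^*$ of $X$ to $\mathcal P$ belongs to $\mathcal W$. The lemma then follows from (10) and $L(\bar p)\le f(p)+\eta(\bar p-p)$. If $e>P/2$, take $w^*=0$. The left side of the claim is then at most $3P\le6e$. ∎

### D. Learning error

We use two standard results.

- For losses in $[0,R]$ chosen by an adaptive adversary, Exp3 with the anytime learning rate has expected regret at most $2R\sqrt{T|B|\ln|B|}$ in $T$ rounds against each fixed mixed action [16, Theorem 3.1].
- For any convex losses on a compact convex set of diameter $R$, projected subgradient descent with steps $1/k$ has regret at most $jR^2/2+\sum_{k\le j}\|\nabla_k\|^2/(2k)$ in $j$ rounds [17, proof of Theorem 1].

*Proof of Theorem 1.* We start with stability. Let $z=1+\epsilon/2$ and $W(x)=\sum_iz^{x_i}$. Full protection is on whenever some queue exceeds $P$. Hence, conditionally on the past,
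$$\Lambda\,\mathbb E[W(x_{t+1})-W(x_t)]\le\frac\epsilon2\Big(\rho W(x_t)-\frac{W(x_t)-m}z\Big)+\lambda z^P\le-\frac{\epsilon^2}4W(x_t)+2mz^P .$$
Thus $\mathbb EW(x_t)\le8mz^P/\epsilon^2$. Jensen's inequality gives $\mathbb E\|x_t\|_1\le2mP$.

Let $h_t$ be the function of Lemma 2 for the prices in force at step $t$. Put
$$\tilde r_t=r_t+\Lambda\big(h_t(x_{t+1})-h_t(x_t)\big).$$
Every price sequence satisfies $Kk\le\pi_k\le P+Kk$, so a change of episode changes $h(x)$ by at most $P\|x\|_1$. At most $CT^{2/3}$ episodes start by time $T$. Since $h\ge0$ and $h(0)=0$,
$$\mathbb E\sum_{t<T}r_t\le\mathbb E\sum_{t<T}\tilde r_t+Cm^2P^2T^{2/3}.\tag{12}$$

Suppose $\bar p_t>P$. Then $n\ge2$, and (4) gives $\varphi(n)+\rho\pi_y\le-\epsilon P/2\le-V$. By (6), the conditional mean of $\tilde r_t$ is at most $\lambda+K^3$.

At a learning step, let $Y_t(b)$ be the loss that Exp3 would receive for action $b$. We define it for all $b$ from the same arrival event and the same uniform variable deciding the attack's success. Lemma 2 and (6) give, conditionally on the past and the attacker's current choice,
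$$\mathbb E\,\tilde r_t\le\lambda+K^3+\varphi(n)+\rho\pi_y+\mathbb E\,Y_t(b_t)-c_a(a_t).$$
The conditional mean of $Y_t(b)$ is at most $c_b(b)+\lambda q(a_t,b)p_t$.

Compare copy $p$ with an optimal mixed defense of the stage game at price $p$, padding its run to $T$ rounds with zero losses. Summing over all copies and over the learning steps before $T$,
$$\mathbb E\sum\big(Y_t(b_t)-c_a(a_t)\big)\le\mathbb E\sum G(p_t)+Cm|B|P^2\sqrt T .\tag{13}$$

Now $\bar p_t-p_t=\pi_y$ and $\eta\le\epsilon$. By (5) and Lemma 5,
$$
\begin{aligned}
\varphi(n)+\rho\pi_y+G(p_t)&=[\varphi(n)+\pi_n]+[G(p_t)-p_t]-\epsilon\pi_y\\
&\le g+e_a+K^2+4K\ln P+\ell(w,\bar p_t)-\ell(w^*,\bar p_t).
\end{aligned}
$$
The sum of the last two terms is the regret of the weight updates. The squared diameter of $\mathcal W$ is at most $P^3$, and $\|\nabla_k\|\le4P\sqrt k$. This regret is therefore at most $CP^3T^{2/3}$ on every sample path, with the last episode truncated at $T$.

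Combining these bounds with (12) and (13) gives
$$\frac1T\,\mathbb E\sum_{t<T}r_t\le\lambda+g+C\big(K^3+(K+K^2\Omega)\ln P\big)+\frac{Cm^2|B|P^3}{T^{1/3}}.\tag{14}$$
Lemma 1 gives $\lambda+g\le v_\tau+2$. Lemma 4 gives the three bounds on $\Gamma$. ∎

## IV. Lower Bounds

In this section, we show that an unknown threat has an unavoidable price, and that natural stationary rules pay exponentially more.

**Theorem 2.** *Let $\lambda=2$. The following hold for all sufficiently large $V$ and all $m\ge m_0(V)$.*

*(a) There are two threats with $|A|=|B|=3$, differing only in the attacker's costs, such that every defense has gap at least $\frac1{13}\log_2V$ on one of them. This holds even if the defender observes the attacker's past actions.*

*(b) For the on/off defender, there are two threats such that every stationary randomized defense depending only on the longest and shortest queue lengths has gap at least $\sqrt V/10$ on one of them.*

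On all of these instances, Algorithm 1 has gap at most $C\ln V$.

### A. Arbitrary defenses

*Proof of Theorem 2(a).* Let $U=V/4$. The defender chooses no, partial or full protection, at costs $0$, $2U$ and $4U$. The attacker has three actions:

- no attack, which is free;
- a weak attack of cost $\gamma U$, which succeeds only against no protection;
- a strong attack of cost $(\gamma+2)U$, which fails only against full protection.

We use $\gamma\in\{0,\frac1{16},\frac18\}$ and show that the value is not convex in $\gamma$.

*The stage game.* Suppose the attacker attacks with probability $\alpha_1$ and attacks strongly with probability $\alpha_2\le\alpha_1$. At price $Up$ this guarantees $U[\min(2p\alpha_1,\,2+2p\alpha_2,\,4)-\gamma\alpha_1-2\alpha_2]$. Maximizing gives
$$\frac{G(Up)}U=\begin{cases}(2p-\gamma)^+,&p\le1,\\ \max\{2-\gamma/p,\ 2p-2-\gamma+2/p\},&1\le p\le2,\\ 4-(2+2\gamma)/p,&p\ge2.\end{cases}$$
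So $G(p)-p$ attains its maximum $(1-\gamma)U$ exactly at $U$ and $2U$. The slope of $G$ is $2$ just left of $U$, $\gamma$ just right of $U$, and $3/2$ just left of $2U$. It is at most $9/16$ beyond $2U$.

*The constant $g$.* Put $E=g-(1-\gamma)U$. For $p^*\in\{U,2U\}$, equation (2) reads
$$G(d_{n+1})-G(p^*)=d_n-p^*+E-n.\tag{15}$$
The increments $\delta_n=d_{n+1}-d_n$ satisfy
$$\delta_n=E-n+\big[(1-\gamma)U-G(d_{n+1})+d_{n+1}\big]\ge E-n.\tag{16}$$

Define $k$ by $d_k<2U\le d_{k+1}$. Then (15) gives $E>k$. The increments are bounded, and for $n\ge k$,
$$\delta_n=1+G(d_{n+2})-G(d_{n+1})\le1+\tfrac9{16}\delta_{n+1}.$$
Hence $\delta_k<3$, and so $k<E<k+3$. We claim that, as $U\to\infty$,
$$k=\Big(1+\frac1{\log_2(3/2)}+\frac1{\log_2(1/\gamma)}+o(1)\Big)\log_2U,\tag{17}$$
where the last fraction is zero for $\gamma=0$.

Fix a small $\delta>0$. By (16), each increment with $n<k$ is at least 1. It is at least a constant multiple of $U$ if it ends outside the $\delta U$-neighborhoods of $U$ and $2U$. So only $O_\delta(1)$ increments end there.

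Put $z_n=|d_n-p^*|$. While $d_n$ and $d_{n+1}$ lie on the same side of $p^*$, (15) becomes
$$s\,z_{n+1}=z_n\mp(E-n),$$
with the minus sign on the left of $p^*$. Here $s$ is the chord slope of $G$ between $d_{n+1}$ and $p^*$. Inside the neighborhood, it is within $O(\delta)$ of the one-sided slope. Thus the distance shrinks geometrically before $U$, grows geometrically after $U$, and shrinks geometrically before $2U$. Counting these three phases and letting $\delta\to0$ gives the upper bound in (17). In particular, $E=O(\log U)$.

For the lower bound, the term $E-n$ is now negligible whenever $z_n\ge\log^2U$. By (15), an increment that crosses $p^*$ starts within $E$ of it. For $\gamma>0$, the increment that crosses $U$ also ends within $2E/\gamma$ of it. Moreover, $s\le2$ always, and chords from $U$ into $(U,2U]$ have slope at least $\gamma/2$. So each phase counted in (17) traverses the whole range from $\log^2U$ to $\delta U$, up to constant factors. This proves (17).

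Writing $g_\gamma$ for the constant $g$, we conclude that
$$g_{1/16}-\tfrac12(g_0+g_{1/8})=\big(\tfrac14-\tfrac16+o(1)\big)\log_2V.\tag{18}$$

*The informed defender.* Choose $k_0$ with $G(d_{k_0})\ge V-1$. Apply Lemma 2 with $\psi=1$ and $\pi_n=d_n+1+(n-k_0)^+$ for $n\ge1$. The ratio $\pi_y/\sigma_y$ is bounded over $y\ge1$, independently of $m$. So $\lambda\pi_y\le(m-1)\sigma_y$ for large $m$. Also $G(\pi_n)\le G(d_n)+2$, and hence $\varphi(n)+G(\pi_n)\le g+2$ by (2).

Let the defender play optimally in the stage game at price $\pi_n$, where $n$ is the longest queue length. Summing (3) over time shows that its average cost is at most $\lambda+g+4$ against every attacker. Thus $v_\gamma\le\lambda+g_\gamma+4$.

*The gap.* Fix any defense $\beta$, and let $\alpha$ be the attack of Lemma 1 for $\gamma=1/16$. The law of the play does not depend on $\gamma$, and the payoff is affine in $\gamma$. Therefore
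$$\tfrac12\big(J_0(\alpha,\beta)+J_{1/8}(\alpha,\beta)\big)\ge J_{1/16}(\alpha,\beta)\ge\lambda+g_{1/16}-2 .$$
By (18), the average of the gaps at $\gamma=0$ and $\gamma=1/8$ is at least $(\frac1{12}-o(1))\log_2V$. ∎

### B. Stationary defenses

*Proof of Theorem 2(b).* For $s\in\{1,2\}$, let threat $s$ have one free action, which succeeds with probability $s/2$ when undefended. Then $G(p)=\min(sp,V)$, and (2) gives $d_n\le n-g+V$.

For $s=1$, (2) also gives $d_{n+1}-d_n\ge g-n$. Summing over $n<\lfloor g\rfloor$ yields $g\le\sqrt{2V}+1$.

For $s=2$, it gives $d_{n+1}\ge(d_n+g-n)/2$. With $k=\lceil\log_2V\rceil$, we get $d_k\ge g-k-1$, and so $g\le V/2+k+1$.

By (14), for $m\ge4$,
$$v_1\le\sqrt{2V}+C\ln V,\qquad v_2\le V/2+C\ln V.\tag{19}$$

Fix a large $V$. Suppose that for infinitely many $m$, some defense of the stated form has both gaps below $\sqrt V/10$. Let the attacker target a longest queue. Both resulting chains have finite average cost and are therefore positive recurrent.

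Let $\nu_s$ be the stationary law of the longest queue length under threat $s$. Let $z_n$ be the probability of not defending when the longest and shortest lengths are $n$ and $0$. The means of $\nu_s$ are bounded uniformly in $m$. Pass to a subsequence along which both laws and every $z_n$ converge.

On average two servers are busy, so all are busy with probability at most $2/m$. The number of waiting jobs outside one longest queue increases only when an arrival finds all servers busy. When positive, it decreases at rate at least 1. It is therefore positive with probability at most $4/m$. In the limit, flow balance gives
$$\nu_s(n+1)=s\,z_n\,\nu_s(n)\quad(n\ge1),\qquad2\nu_s(0)\le\nu_s(1).$$
The limiting frequency of protection is at least $\sum_{n\ge1}(1-z_n)\nu_s(n)$. This sum equals $\nu_1(1)$ for $s=1$, and it is at least $1/2$ for $s=2$.

By (19), $V\nu_1(1)\le2\sqrt V$. Every atom of $\nu_1$ is then at most $2/\sqrt V$, so its mean is at least $\sqrt V/4-1/2$. On $n\ge1$, $\nu_2(n)$ is proportional to $2^n\nu_1(n)$, and this set has $\nu_2$-mass at least $2/3$. Hence the mean of $\nu_2$ is at least $\sqrt V/6-1$.

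The cost under threat 2 is thus at least $V/2+\sqrt V/6-1$ in the limit. For large $V$, this contradicts (19) and the assumed gap. ∎

### C. Discussion

With equal weights on the $m$ quadratic features, the minimax policy of [1] depends only on the difference between the longest and shortest queues. Theorem 2(b) shows that no fixed choice of such weights matches Algorithm 1 across threats.

Theorem 1 also covers failures that are not strategic. Suppose unprotected jobs are sent to a longest queue at random, with an unknown probability. This is the attack of Lemma 1 for a threat with a single action. By Lemma 1 and (14), Algorithm 1 comes within $\Gamma$ of the optimal control for that fault probability. The operator therefore need not decide whether it faces faults or an adversary.

## V. Conclusion and Future Work

We have shown that a defender who watches only its own queues can nearly attain the equilibrium value of every routing security game at once. For bounded action sets and load bounded away from one, the worst-case price of not knowing the threat is $\Theta(\log V)$, uniformly in the number of servers.

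Some questions remain open. The logarithmic lower bound uses three defensive actions, so a constant gap may be possible for an on/off defender. We do not know whether the factor $1+\lambda$ and the third power of the logarithm in Theorem 1(iii) are needed. The dependence on $1-\rho$ and the learning rate have not been optimized. Finally, our results concern average cost with unlimited buffers, and they do not cover the discounted finite-buffer formulation of [1].

## References

[1] Y. Zhan and L. Jin, "Minimax least-square policy iteration for cost-aware defense of traffic routing against unknown threats," arXiv:2404.05008, 2024.

[2] Q. Xie, J. Wang, and L. Jin, "Cost-aware defense for parallel server systems against reliability and security failures," *Automatica*, vol. 160, 111467, 2024.

[3] Y. Zhan and L. Jin, "Learning-based cost-aware defense of parallel server systems against malicious attacks," arXiv:2507.12975, 2025.

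[4] Y. Tian, Y. Wang, T. Yu, and S. Sra, "Online learning in unknown Markov games," in *Proc. ICML*, 2021.

[5] J. Liu, H. Luo, L. J. Ratliff, and Z. Zhang, "Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games," arXiv:2611.01649, 2026.

[6] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[7] Y. Dai and L. Huang, "Adversarial network optimization under bandit feedback: Maximizing utility in non-stationary multi-hop networks," arXiv:2408.16215, 2024.

[8] M. J. Neely, "Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 8, 2006.

[9] L. Huang, X. Liu, and X. Hao, "The power of online learning in stochastic network optimization," in *Proc. ACM SIGMETRICS*, 2014.

[10] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351, 2026.

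[11] O. Alvarez, J.-M. Lasry, and P.-L. Lions, "Convex viscosity solutions and state constraints," *J. Math. Pures Appl.*, vol. 76, 1997.

[12] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[13] S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, "Online learning with sample path constraints," *J. Mach. Learn. Res.*, vol. 10, 2009.

[14] O. Kurka and D. Pokorný, "Notes on the trace problem for separately convex functions," *ESAIM: COCV*, vol. 23, no. 4, 2017.

[15] L. S. Shapley and R. N. Snow, "Basic solutions of discrete games," in *Contributions to the Theory of Games*, vol. 1, 1950.

[16] S. Bubeck and N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," *Found. Trends Mach. Learn.*, vol. 5, no. 1, 2012.

[17] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.
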